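\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\DR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\up}{\overline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Limits of Monte Carlo Improvement under Uncertain Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a crude approximate solution of a uniformly parabolic Bellman equation $\partial_tu+F(D^2u)=0$ can be refined by simulation at a rate which is independent of the dimension $d$. For the uncertain volatility model with $d$ assets (in Bachelier form) the answer is negative, however narrow the volatility band. In the worst case over payoffs of smoothness $s$, every randomized algorithm with error $\varepsilon$ needs at least of order $\varepsilon^{-\kappa d/s}$ payoff evaluations, even if it is given an approximation whose error is only one percent larger than $\varepsilon$. The constant $\kappa>0$ depends only on the ratio of the volatility bounds. As this ratio grows, it tends to $1$, the value for a deterministic grid. Under the randomized exponential time hypothesis, the exponent of the running time cannot be $o(d)$ even for explicit payoffs which are sums of two-asset terms. Conversely, suppose that $DF$ and $D^2u$ are H\"older continuous with a fixed exponent, and that all bounds are polynomial in $d$. Then an input with a small enough inverse polynomial uniform error yields an unbiased estimator with unit variance and polynomial expected cost.
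\\[0.2cm] \emph{Keywords:} Second order backward SDEs, uncertain volatility, iterated improvement, Monte Carlo, complexity
\\[0.2cm] \emph{AMS subject classifications:} 65C05, 65Y20, 68Q17, 35K55, 93E20
\end{abstract}

\section{Introduction}

Monte Carlo methods solve linear parabolic equations at a point, up to an error $\varepsilon$, with $O(\varepsilon^{-2})$ samples in every dimension. A large literature aims at the same property for nonlinear equations. Bender, G\"artner and Schweizer \cite{BGS16} propose to start from a crude input approximation, to improve it by a few layers of nested simulation, and to certify the result by upper and lower confidence bounds. Their experiments concern a semi-linear equation. Their convex dynamic programs, however, also cover monotone discretizations of second order backward SDEs \cite{CSTV,FTW}, and the underlying bounds are applied in \cite{BGS18} to the uncertain volatility model of \cite{ALP}. We study whether an input approximation can be improved efficiently, by any method, when the volatility is controlled.

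For semi-linear equations, the cost has a dimension-free exponent under suitable Lipschitz conditions, see \cite{HJK} and the recent work \cite{BDFJK}. For fully nonlinear equations there are regression schemes \cite{FTW,GZZ,KLP}, dual upper bounds \cite{HLR}, and expansions for small uncertainty \cite{BNP}. The nested scheme of \cite{W18} is proved to converge when the dependence on the Hessian is linear, and the branching representation of \cite{NPP} requires smooth data and a short horizon. Classical lower bounds concern deterministic algorithms \cite{CT} or global optimization \cite{N88}, which corresponds to control without noise. In discrete time, with finitely many actions and Lipschitz transition densities, randomization does restore a dimension-free rate \cite{R97}. One may therefore hope that non-degenerate noise has the same effect in continuous time.

Our main result is that it does not. Let the volatilities of $d$ assets be uncertain within a band $0<\lo<\up$. For payoffs of smoothness $s$, every randomized algorithm needs at least of order $\varepsilon^{-\kappa d/s}$ payoff evaluations in the worst case. Here $\kappa>0$ depends only on $\up/\lo$, and $\kappa\to1$ as $\up/\lo\to\infty$. A deterministic grid achieves the exponent $d/s$, so the linear growth in $d$ is sharp. Below this number of evaluations one cannot reduce the error of a given input by any fixed percentage, and one cannot certify an input which happens to be exact. The obstruction is not an artifact of treating the payoff as a black box. We also reduce the clique problem to the pricing of explicit payoffs in which the assets interact only in pairs. We know of no earlier result which rules out a dimension-free order of convergence for this model.

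The reason is that a volatility controller can write a message into the terminal position. On each spatial scale she can bias the phase of each coordinate, and the remaining time is too short for the noise to erase this bias. Down to scale $h$ she transmits of order $d\log(1/h)$ bits, while a payoff of size $h^s$ can read them. It has long been known that martingales with volatility bounded above and below can have singular laws \cite{FK}, see also \cite{GPZ}. We combine a quantitative version of this phenomenon with Shannon's random coding argument \cite{S48} and the usual indistinguishability argument for randomized algorithms \cite{N88}.

Our second result is a converse. If the derivative of the nonlinearity and the Hessian of the solution are H\"older continuous, then an input whose error is below a threshold can be turned into an unbiased estimator with finite variance, on any time horizon. For a fixed H\"older exponent, the cost and the inverse threshold are polynomial in the dimension and the other bounds. The estimator starts from a policy-based lower bound as in \cite{BGS16} and estimates the remaining gap. It uses the quadratic-type remainder of policy iteration (see \cite{GGKTZ} for fully nonlinear equations), randomized levels \cite{RG,BG}, which are nested in \cite{BDFJK} as well, and frozen Gaussian kernels as in the parametrix method \cite{BK}.

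Section \ref{sec setup} fixes the setting. Sections \ref{sec lower} and \ref{sec explicit} contain the lower bounds for black-box and for explicit payoffs. Section \ref{sec upper} constructs the unbiased estimator. In Section \ref{sec example}, these results are combined into a dichotomy for penalized uncertain volatility models.

\section{Setup}\label{sec setup}

Let $T>0$, let $\mathcal A$ be a compact set of symmetric positive definite $d\times d$ matrices, and let $c:\mathcal A\to\DR$ be continuous. We consider the equation
\begin{equation}\label{pde}
\partial_tu+F(D^2u)=0,\quad u(T,\cdot)=g,\qquad F(\Gamma)=\max_{A\in\mathcal A}\big\{\tfrac12\tr(A\Gamma)-c(A)\big\},
\end{equation}
on $[0,T]\times\DR^d$. For bounded and uniformly continuous $g$, its unique bounded viscosity solution is the value function
\begin{equation}\label{control}
u^g(t,x)=\sup_{A}E\Big[g(X_T)-\int_t^Tc(A_r)\,dr\Big],\qquad dX_r=A_r^{1/2}dW_r,\quad X_t=x,
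\end{equation}
see \cite{FS}. Here $W$ is a Brownian motion with filtration $(\F_r)$, and the controls are progressively measurable with values in $\mathcal A$. In particular, for constants $\eta\ge0$,
\begin{equation}\label{comparison}
g\le g'\le g+\eta\quad\Longrightarrow\quad u^g\le u^{g'}\le u^g+\eta .
\end{equation}

For $s=q+\gamma$ with $q\in\mathbb N_0$ and $\gamma\in(0,1]$, let $\|g\|_s$ be the maximum of the suprema of $|D^jg|$, $0\le j\le q$, and of the $\gamma$-H\"older seminorm of $D^qg$. In this definition, derivatives carry the operator norm of multilinear forms on Euclidean space. We write $\G_s=\{g:\|g\|_s\le1\}$.

\begin{defi}
An \emph{algorithm} knows $F$ and $T$, may use random numbers and unlimited computation, and evaluates $g$ at adaptively chosen points. An evaluation at $x$ returns $g(x)$ and all derivatives which exist at $x$. The \emph{exponent} $p(F,s)$ is the infimum of all $p$ such that a mean absolute error $\varepsilon$ for $u^g(0,0)$ can be achieved with an expected number of $O(\varepsilon^{-p})$ evaluations, uniformly in $g\in\G_s$.
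\end{defi}

The constant in $O(\varepsilon^{-p})$ may depend on $d$ in any way. For affine $F$, plain Monte Carlo gives $p(F,s)\le2$.

\begin{prop}\label{grid}
We always have $p(F,s)\le d/s$.
\end{prop}

\begin{proof}
Piecewise polynomial interpolation on a grid of mesh $h$ in $[-R,R]^d$ gives a uniformly continuous $\hat g$ with $|\hat g|\le C$ everywhere and $|g-\hat g|\le Ch^s$ on the cube. Under any control, $X_T$ lies outside the cube with probability at most $Ce^{-R^2/C}$. Return $u^{\hat g}(0,0)$, with $h$ of order $\varepsilon^{1/s}$ and $R^2$ of order $\log(1/\varepsilon)$.
\end{proof}

The lower bounds depend on the following structure.

\begin{defi}\label{def vol}
Let $0<\lo<\up$. Equation \eqref{pde} has \emph{$k$ controllable volatilities} if there are unit vectors $\xi_1,\dots,\xi_k$ such that, for every $\omega\in\{\lo,\up\}^k$, some $A^\omega\in\mathcal A$ satisfies
\[
\xi_i^\top A^\omega\xi_i=\omega_i^2,\qquad i=1,\dots,k.
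\]
They are \emph{free} if, in addition, $c\ge0$ and $c(A^\omega)=0$ for all $\omega$.
\end{defi}

No condition is imposed on the correlations. The main example is the uncertain volatility model in Bachelier form,
\begin{equation}\label{UV}
F_d^{UV}(\Gamma)=\frac12\sum_{i=1}^d\max\{\lo^2\Gamma_{ii},\up^2\Gamma_{ii}\},
\end{equation}
which has $d$ free controllable volatilities.

\section{Approximations which cannot be improved}\label{sec lower}

In this section we construct payoffs which vanish at most points, but which the controller collects with high probability. We first treat one coordinate on one scale.

\subsubsection*{Steering on a single scale}

\begin{defi}
A \emph{code of rate $\kappa>0$} consists of a smooth $1$-periodic function $\varphi:\DR\to[-1,1]$, a probability measure $\nu$ on $[0,1)$, an integer $b\ge2$, numbers $\tau>0$ and $\mu'<\mu$, and a stopping rule, with the following properties.
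\begin{itemize}
\item[(C1)] Let $dZ=\sigma\,dB$ for a scalar Brownian motion $B$, where $\sigma=\up$ until the rule, applied to the path of $Z$, stops, and $\sigma=\lo$ afterwards. Then, for every starting point,
\[
E[\varphi(Z_\tau)]-\frac{\|\varphi'\|_\infty\,\up\sqrt\tau}{b-1}\ \ge\ \mu .
\]
\item[(C2)] For all $n$, all $y_1,\dots,y_n\in\DR$ and independent $\theta_1,\dots,\theta_n$ with law $\nu$,
\[
P\Big(\frac1n\sum_{j=1}^n\varphi(y_j-\theta_j)\ge\mu'\Big)\le b^{-\kappa n}.
\]
\end{itemize}
\end{defi}

\begin{lem}\label{code}
(i) For all $0<\lo<\up$ there is a code with $\varphi(y)=\cos(2\pi y)$ and $\nu$ uniform on $\{0,1/2\}$, whose rate depends only on $\up/\lo$.

(ii) For every $\kappa\in(0,1)$ there is a code of rate $\kappa$, provided that $\up/\lo$ is large enough.
\end{lem}

\begin{proof}
By rescaling time we may assume that $\up=1$.

(i) Switch at time $\tau-1$ if $\varphi(Z_{\tau-1})\ge0$, and do not switch otherwise. Then
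\[
E[\varphi(Z_\tau)]=e^{-2\pi^2\lo^2}E[\varphi(Z_{\tau-1})_+]-e^{-2\pi^2}E[\varphi(Z_{\tau-1})_-].
\]
As $\tau\to\infty$, the law of $Z_{\tau-1}$ modulo $1$ tends to the uniform law, uniformly in the starting point. So the right-hand side tends to $2\mu:=(e^{-2\pi^2\lo^2}-e^{-2\pi^2})/\pi>0$, and (C1) holds if first $\tau$ and then $b$ are chosen large. Put $\mu'=\mu/2$. As $\varphi(y_j-\theta_j)=\pm\varphi(y_j)$ with independent fair signs, Hoeffding's inequality bounds the probability in (C2) by $e^{-n\mu^2/8}$. We may take $\kappa=\mu^2/(8\log b)$.

(ii) Write $\kappa=1-5\delta$. Choose $\tau$ such that Brownian motion hits $\mathbb Z$ by time $\tau$ with probability at least $1-\delta$, from every starting point. Let $b$ be so large that $w:=2\sqrt\tau/(\delta(b-1))<1/4$. Choose $\varphi$ with values in $[0,1]$ and $\|\varphi'\|_\infty\le2/w$, equal to $1$ within distance $w$ of $\mathbb Z$ and to $0$ beyond distance $2w$. Switch on hitting $\mathbb Z$. By Chebyshev's inequality, the left-hand side in (C1) is at least $1-2\delta-\lo^2\tau/w^2$.

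Put $\mu=1-3\delta$ and $\mu'=1-4\delta$, and let $\nu$ be uniform. The event in (C2) requires at least $\mu'n$ non-zero summands, so its probability is at most $2^n(4w)^{\mu'n}$. Since $w=O(1/b)$, this is at most $b^{-\kappa n}$ for large $b$. Having fixed $b$, we obtain (C1) as soon as $\lo^2\le\delta w^2/\tau$.
\end{proof}

We now fix a code and denote its rate by $\kappa$. By Lemma \ref{code}, we can arrange that $\kappa$ depends only on $\up/\lo$ and tends to $1$ as $\up/\lo\to\infty$.

\subsubsection*{Steering on many scales}

Let $h>0$ and $n\in\mathbb N$ satisfy $\tau(hb^n)^2\le T$. We use the decreasing scales $h_j=hb^{n-j}$, $j=1,\dots,n$, and the times
\[
t_n=T,\qquad t_{j-1}=t_j-\tau h_j^2,\qquad\text{so that}\quad T-t_0\le\tau(hb^n)^2 .
\]
A message is a vector $\theta\in[0,1)^n$, and it is read by the function
\[
S_\theta(y)=\frac1n\sum_{j=1}^n\varphi(y/h_j-\theta_j),\qquad y\in\DR .
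\]

\begin{prop}\label{steering}
Suppose that \eqref{pde} has $k$ controllable volatilities, and let $\theta^1,\dots,\theta^k$ be messages. Every control on $[0,t_0]$ can be continued, using only the matrices $A^\omega$, such that
\[
E\big[(\mu-S_{\theta^i}(\xi_i^\top X_T))_+\big]\le Cn^{-1/2},\qquad i=1,\dots,k,
\]
where $C$ depends only on the code and on $\up$. The conditional law of $\xi_i^\top X_T$ given $\F_{t_0}$ depends only on $\xi_i^\top X_{t_0}$ and $\theta^i$.
\end{prop}

\begin{proof}
On $[t_{j-1},t_j)$ we use the matrix $A^\omega$, where $\omega_i$ starts at $\up$ and switches to $\lo$ according to the stopping rule, applied to
\[
Z^i_r=h_j^{-1}\xi_i^\top X_{t_{j-1}+h_j^2r}-\theta^i_j,\qquad0\le r\le\tau .
\]
There are at most $k$ switches in each period, so the control is well defined. By L\'evy's characterization, $d(\xi_i^\top X)=\omega_i\,dB^i$ for an $(\F_r)$-Brownian motion $B^i$. Hence, given $\F_{t_{j-1}}$, the process $Z^i$ has the law described in (C1). This proves the last assertion.

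Fix $i$, and write $Y=\xi_i^\top X$ and $U_j=|Y_{t_j}-Y_{t_{j-1}}|/h_j$. Then $E[U_j^2|\F_{t_{j-1}}]\le\up^2\tau$ and
\[
\sum_{j=1}^n\frac{|Y_T-Y_{t_j}|}{h_j}\le\sum_{j=1}^n\sum_{l=j+1}^nb^{j-l}U_l\le\frac1{b-1}\sum_{l=1}^nU_l .
\]
Consequently,
\[
S_{\theta^i}(Y_T)\ge\frac1n\sum_{j=1}^n\zeta_j,\qquad \zeta_j:=\varphi(Y_{t_j}/h_j-\theta^i_j)-\frac{\|\varphi'\|_\infty}{b-1}U_j .
\]
The variable $\zeta_j$ is $\F_{t_j}$-measurable and has a bounded second moment, and $E[\zeta_j|\F_{t_{j-1}}]\ge\mu$ by (C1). Thus $\mu-S_{\theta^i}(Y_T)$ is bounded from above by an average of $n$ martingale differences, whose $L^2$-norm is at most $Cn^{-1/2}$.
\end{proof}

\subsubsection*{Hidden payoffs}

We perturb a reference payoff $g_0$ in one of two situations:
\begin{itemize}
\item[(a)] There are $k$ free controllable volatilities, $s>0$ is arbitrary, and $g_0=0$. We put $\vartheta=1/s$.
\item[(b)] There are $k$ controllable volatilities, $0<s<s'\le2$, and $g_0$ is any payoff with $\|g_0\|_s\le1/2$ and $\|g_0\|_{s'}<\infty$. We put $\vartheta=1/s-1/s'$.
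\end{itemize}
Let $\G(\eta)=\{g\in\G_s:g_0\le g\le g_0+\eta\}$. By \eqref{comparison}, the input $\tilde u=u^{g_0}+\eta/2$ approximates $u^g$ with uniform error $\eta/2$ for every $g\in\G(\eta)$. The algorithms in the next theorem may depend on $g_0$ and $\eta$, so they have unlimited access to this input.

\begin{thm}\label{main}
Assume (a) or (b), and let $\delta\in(0,1/2)$. There are $C,\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$. Consider an algorithm whose expected number of evaluations on $g_0$ is at most
\[
\delta\,(C\eta^{\vartheta})^{-\kappa k}.
\]
\begin{itemize}
\item[(i)] Its mean absolute error is at least $(1-\delta)^2\eta/2$ for some $g\in\G(\eta)$.
\item[(ii)] Suppose that, for every $g\in\G(\eta)$, its output is at least $u^g(0,0)$ with probability at least $1-\delta$. Then its output on $g_0$ is at least $u^{g_0}(0,0)+(1-\delta)\eta$ with probability at least $1-2\delta$.
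\end{itemize}
In particular, $p(F,s)\ge\kappa\vartheta k$. In case (a), the constants $C$ and $\eta_0$ depend only on $s,\delta,T,\lo,\up$.
\end{thm}

\begin{proof}
Fix a smooth $\chi:\DR\to[0,1]$ which vanishes on $(-\infty,\mu']$ and equals $1$ on $[\mu,\infty)$. Draw the $kn$ entries of $\theta^1,\dots,\theta^k$ independently from $\nu$, and put
\[
f(x)=\eta\,\chi\Big(\frac1k\sum_{i=1}^kS_{\theta^i}(\xi_i^\top x)\Big).
\]
The $j$th derivative of the argument of $\chi$ has norm at most $\|\varphi^{(j)}\|_\infty h^{-j}$. By the chain rule, $|D^jf|\le C_j\eta h^{-j}$. Interpolating between two consecutive orders gives $\|f\|_s\le C_s\eta h^{-s}$ for $h\le1$, with $C_s$ independent of $d,k,n$. We choose $h=(2C_s\eta)^{1/s}$, so that $g_0+f\in\G(\eta)$.

Let $n$ be the largest integer with $hb^n\le\rho$. Here $\rho=\sqrt{T/\tau}$ in case (a), and $\rho=(\delta\eta/(3M))^{1/s'}$ in case (b), with a constant $M$ specified below. For small $\eta$ we have $\tau\rho^2\le T$. Moreover, $b^{-n}\le bh/\rho=C\eta^\vartheta$, and $n\to\infty$ as $\eta\to0$. By (C2), applied with $kn$ summands,
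\begin{equation}\label{hidden}
P(x\in\supp f)\le b^{-\kappa kn}\le(C\eta^\vartheta)^{\kappa k}\qquad\text{for every }x\in\DR^d .
\end{equation}

We next show that, for small $\eta$ and every realization of $f$,
\begin{equation}\label{gain}
u^{g_0+f}(0,0)\ge u^{g_0}(0,0)+(1-\delta)\eta .
\end{equation}
Since $1-\chi(y)\le\|\chi'\|_\infty(\mu-y)_+$, the continuation from Proposition \ref{steering} achieves $E[f(X_T)]\ge(1-\delta/3)\eta$ for large $n$. In case (a), we use any $A^\omega$ before $t_0$. This control has no cost and $u^{g_0}=0$, which gives \eqref{gain}.

In case (b), every control satisfies
\[
\Big|E\Big[g_0(X_T)-g_0(X_{t_0})-\int_{t_0}^Tc(A_r)\,dr\Big]\Big|\le\frac M2\rho^{s'}\qquad\text{if }\rho\le1,
\]
with $M$ depending only on $\|g_0\|_{s'}$, $\mathcal A$, $c$ and $\tau$. This follows from H\"older continuity if $s'\le1$. If $s'>1$, it follows from Taylor's formula, whose linear term has mean zero. Take a control which is $\delta\eta/3$-optimal for $g_0$ and replace it on $[t_0,T]$ by the above continuation. Its reward for $g_0$ decreases by at most $M\rho^{s'}=\delta\eta/3$, and \eqref{gain} follows.

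Finally, run the algorithm on $g_0$ and on $g_0+f$ with the same random numbers, independent of $f$. The evaluation points of the first run are independent of $f$. By \eqref{hidden}, with probability at least $1-\delta$ none of them lies in $\supp f$. On this event both runs receive the same answers and have the same output. By \eqref{gain}, the two absolute errors then add up to at least $(1-\delta)\eta$. Taking expectations proves (i). Under the assumption of (ii), the second output is at least $u^{g_0+f}(0,0)$ with probability at least $1-\delta$, and (ii) follows from \eqref{gain} as well. The bound on $p(F,s)$ is (i) with $\delta=1/4$ and $\eta=4\varepsilon$.
\end{proof}

\begin{rem}
It is observed in \cite{BGS16} that tight upper bounds are harder to obtain than tight lower bounds. Part (ii) proves such an asymmetry for volatility control. Averaging the reward of a nearly optimal control for $g_0$ over $N$ paths gives a lower confidence bound which is valid for all $g\in\G_s$ and has error $O(N^{-1/2})$ at $g_0$. In contrast, a valid upper confidence bound has an excess at least of order $N^{-1/(\kappa\vartheta k)}$ at $g_0$, although the solution for $g_0$ is known exactly.
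\end{rem}

\section{Explicit payoffs}\label{sec explicit}

In applications the payoff is given by a formula, and one may hope to exploit its structure. We now consider payoffs of the form
\begin{equation}\label{pairs}
g(x)=\sum_{1\le i<j\le d}\psi(x_i,x_j).
\end{equation}
Here $\psi$ is given as an expression of length $|\psi|$, built from its two variables, rational constants, sums, products, positive parts and the function $\cos(2\pi\,\cdot)$.

The randomized exponential time hypothesis states that 3-SAT in $n$ variables cannot be decided with bounded error in time $2^{o(n)}$. By the reduction of \cite{CHKX}, it implies that the existence of a $d$-clique in a graph with $N$ vertices cannot be decided with bounded error in time $\Phi(d)N^{o(d)}$, for any computable $\Phi$.

\begin{thm}\label{clique}
Fix $T>0$, $0<\lo<\up$ and $s\in\mathbb N$, and let $F=F_d^{UV}$. Suppose that a randomized Turing machine, given $d$, a rational $\varepsilon\in(0,1)$ and a payoff $g\in\G_s$ of the form \eqref{pairs}, approximates $u^g(0,0)$ within $\varepsilon$ with probability at least $2/3$, in time $\Phi(d)(|\psi|/\varepsilon)^{p(d)}$. Then the $d$-clique problem can be decided with bounded error in time $\Phi'(d)N^{C(1+p(d))}$, with $C$ independent of $d$. In particular, if $\Phi$ is computable, then $p(d)=o(d)$ contradicts the randomized exponential time hypothesis.
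\end{thm}

\begin{proof}
We use the code of Lemma \ref{code} (i), and write $\kappa$ for its rate. Let $h=\rho b^{-n}$ for a fixed positive rational $\rho\le\min\{1,\sqrt{T/\tau}\}$. Let $\chi$ be as in the previous proof, except that it is now a $C^s$ spline with rational knots and coefficients.

Given a graph, draw an independent message $\theta^v$ with law $\nu^{\otimes n}$ for every vertex $v$, and define
\[
\chi_v=\chi(S_{\theta^v}),\qquad e_v=\chi_v\prod_{w\ne v}(1-\chi_w),\qquad\Psi(y,y')=\sum_{v\sim w}e_v(y)e_w(y').
\]
The sum runs over ordered pairs of adjacent vertices. Let $V$ be the value at $(0,0)$ for the payoff $\sum_{i<j}\Psi(x_i,x_j)$, and let $D=\binom d2$.

We have $e_v\ge0$ and $\sum_ve_v\le1$. Given $x$, select independently for each $i$ the vertex $v$ with probability $e_v(x_i)$, and no vertex with the remaining probability. The payoff is the expected number of pairs $i<j$ whose selected vertices are adjacent. Hence $V\le D$, and $V\le D-1$ if there is no $d$-clique.

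Suppose that $v_1,\dots,v_d$ form a clique. Use volatility $\up$ up to $t_0$, and then apply Proposition \ref{steering} with the messages $\theta^{v_1},\dots,\theta^{v_d}$. Given all messages, the law of $X_T^i$ depends only on $\theta^{v_i}$. Averaging over the messages and using (C2), we obtain
\[
E[1-e_{v_i}(X^i_T)]\le E[1-\chi_{v_i}(X_T^i)]+\sum_{w\ne v_i}E[\chi_w(X_T^i)]\le Cn^{-1/2}+Nb^{-\kappa n}.
\]
Since $\Psi(X_T^i,X_T^j)\ge e_{v_i}(X_T^i)\,e_{v_j}(X_T^j)$, it follows that
\[
E[D-V]\le2D\,(Cn^{-1/2}+Nb^{-\kappa n})\le1/30
\]
if $n$ is a large constant multiple of $d^4+\lceil\log N\rceil$. By Markov's inequality, $V\ge D-1/3$ with probability at least $9/10$.

The Leibniz rule gives $\|\Psi\|_s\le CN^2(N/h)^s$. Put $\psi=\eta\Psi$ with $1/\eta=\lceil CDN^2(N/h)^s\rceil$, and $\varepsilon=\eta/4$. Then $g\in\G_s$ and $u^g(0,0)=\eta V$. We accept if the output exceeds $\eta(D-2/3)$. This has probability at least $3/5$ if there is a clique and at most $1/3$ otherwise, so a constant number of repetitions decides the problem. Finally, $1/\varepsilon$, $|\psi|$ and the time to write down $\psi$ are all at most $2^{Cd^4}N^C$.
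\end{proof}

\section{Approximations which can be improved}\label{sec upper}

The hard instances above use either a kink of $F$ or payoffs with fewer than two derivatives. We now impose enough regularity to exclude both. In this section, $|\cdot|$ is the Frobenius norm on matrices, and $H=D^2u$. We assume the following for some $\alpha\in(0,1]$ and $K\ge\max\{2,d,T\}$:
\begin{itemize}
\item[(S1)] $F$ is differentiable, $|F(0)|\le K$, and $a:=2DF$ satisfies $K^{-1}I\le a(\Gamma)\le KI$ and $|a(\Gamma)-a(\Gamma')|\le K|\Gamma-\Gamma'|^\alpha$.
\item[(S2)] $u$ is a classical solution with $|u|,|H|\le K$ and
$|H(t,x)-H(t',x')|\le K(|t-t'|^{1/2}+|x-x'|)^\alpha$ on $[0,T]\times\DR^d$.
\end{itemize}
An \emph{input of accuracy $\eta$} is a procedure which estimates $u(t,x)$ at any given point with root mean squared error at most $\eta$, independently in each call. A deterministic approximation with uniform error $\eta$ is a special case. The \emph{cost} now counts arithmetic operations, elementary functions, random numbers, calls of the input, and evaluations of $F$, $DF$, $g$ and $D^2g$.

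\begin{thm}\label{boost}
There is $C=C(\alpha)$ with the following property. Under (S1) and (S2), every input of accuracy $K^{-C}$ yields, at every point, an unbiased estimator of $u(t,x)$ with variance at most $1$ and expected cost at most $K^C$.
\end{thm}

The proof occupies the next three parts. We write $X\lesssim Y$ if $X\le K^CY$ with $C$ depending only on $\alpha$, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the norms of $L^2(P)$, $L^4(P)$. An integer $m\ge1$ will be fixed at the end, and the implied constants do not depend on it. We assume that the input has accuracy $\eta\le2^{-m(1+2/\alpha)}$. All covariance matrices below lie between $K^{-1}I$ and $KI$.

Extend $u$ by $u(t,\cdot)=g$ for $t>T$. Put $G=F(H)$ for $t<T$ and $G=0$ for $t\ge T$, so that $G=-\partial_tu$ for $t\ne T$. Further, let
\[
A^*=a(H),\qquad R_A=G-\tfrac12\tr(AH).
\]
At times $t\ge T$ the functions $u$, $H$ and $G$ are known, and their exact values are used in place of estimators.

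We suppose for the moment that a subroutine returns, at any point and independently in each call, an unbiased estimator of $H$ with mean squared error at most $1$. A call of it is termed a \emph{child}. We shall construct an estimator with the same properties which uses at most half a child on average.

\subsubsection*{Linearization and the value}

A \emph{pilot of level $j$} at a point $q$ is a random symmetric matrix $\Pi$ with $\|\Pi-H(q)\|_4\lesssim2^{-j}$. If five independent real estimators have root mean squared error at most $\sigma$, their median has an error larger than $z$ with probability at most $10(\sigma/z)^6$. Hence the entrywise median of five independent means of $4^j$ children is a pilot of level $j$.

Second differences of the input with step $2^{-m/\alpha}$ estimate $H(q)$ with $L^2$-error $\lesssim2^{-m}+\eta2^{2m/\alpha}\lesssim2^{-m}$. The median of five copies is a pilot of level $m$ without children, which we call an \emph{input pilot}.

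\begin{lem}\label{pair}
For every $q$ and $\ell\ge0$ there is an unbiased estimator $(\hat H,\hat G)$ of $(H(q),G(q))$ which uses $\lesssim4^\ell$ children on average, such that $\|\hat H-H(q)\|_2\le2^{-\ell}$ and, for every $A$,
\begin{equation}\label{residual}
\|\hat R_A-R_A(q)\|_2\lesssim2^{-\ell}\big(|A-A^*(q)|+2^{-\alpha\ell}\big),\qquad\hat R_A:=\hat G-\tfrac12\tr(A\hat H).
\end{equation}
\end{lem}

\begin{proof}
We omit the argument $q$. Let $\Pi_j$ be a pilot of level $j$ built from children, and let $M_j$ be an independent mean of $4^j$ children. The tangent of $F$ at $\Pi_j$ is
\[
F_j(\Gamma)=F(\Pi_j)+\tfrac12\tr\big(a(\Pi_j)(\Gamma-\Pi_j)\big).
\]
By (S1), $|F_j(H)-G|\le K|\Pi_j-H|^{1+\alpha}$ and $|a(\Pi_j)-A^*|\le K|\Pi_j-H|^\alpha$. By independence, and since $2+2\alpha\le4$,
\begin{equation}\label{tangent}
\big\|F_i(M_j)-G-\tfrac12\tr(A^*(M_j-H))\big\|_2\lesssim2^{-(1+\alpha)j},\qquad i\in\{j,j+1\}.
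\end{equation}
Draw $J\ge\ell$ with probabilities $\varpi_j$ proportional to $2^{-(2+\alpha)(j-\ell)}$, and put
\[
\hat H=M_\ell,\qquad\hat G=F_\ell(M_\ell)+\varpi_J^{-1}\big(F_{J+1}(M_J)-F_J(M_J)\big),
\]
with fresh samples in the last term. By \eqref{tangent}, this term has second moment $\lesssim\sum_j\varpi_j^{-1}4^{-(1+\alpha)j}\lesssim4^{-(1+\alpha)\ell}$. Together with \eqref{tangent} for $i=j=\ell$, this proves \eqref{residual}. The expected number of children is $\lesssim\sum_j\varpi_j4^j\lesssim4^\ell$. As the $F_j$ are affine, $E[\hat G]$ telescopes to $\lim_jE[F_j(H)]=G$.
\end{proof}

The next lemma splits the value into the reward of the policy induced by the input and a small correction.

\begin{lem}\label{value}
For every $q$ one can simulate $B^u(q)$ and $D^u(q)$ with $E[B^u+D^u]=u(q)$. The variable $B^u$ uses no children and satisfies $\|B^u\|_2\lesssim1$. The variable $D^u$ uses $\lesssim4^m$ children on average and satisfies $\|D^u\|_2\lesssim2^{-(1+\alpha)m}$.
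\end{lem}

\begin{proof}
Let $q=(t,x)$ with $t<T$. Divide $[t,T]$ into $\lceil T2^{2m/\alpha}\rceil$ equal intervals $[t_i,t_{i+1})$. Starting from $x$, let $X$ move on the $i$th interval with covariance $A_i=a(\Pi_i)$, where $\Pi_i$ is now an input pilot at $(t_i,X_{t_i})$. It\^o's formula gives
\[
u(q)=E\Big[g(X_T)+\sum_i\int_{t_i}^{t_{i+1}}R_{A_i}(r,X_r)\,dr\Big].
\]
Let $c_i=\frac12\tr(A_i\Pi_i)-F(\Pi_i)$. Draw $r$ uniformly from $[t,T]$, denote its interval by $\iota$, and put
\[
B^u=g(X_T)-\sum_i(t_{i+1}-t_i)c_i,\qquad D^u=(T-t)\big(\hat R_{A_\iota}(r,X_r)+c_\iota\big),
\]
using Lemma \ref{pair} at level $m$. The expectation is correct, and $\|B^u\|_2\lesssim1$ because $|c_i|\lesssim1+|\Pi_i|$. By (S2), $\|H(r,X_r)-\Pi_\iota\|_4\lesssim2^{-m}$. By (S1),
\[
|R_{A_\iota}(r,X_r)+c_\iota|\le K|H(r,X_r)-\Pi_\iota|^{1+\alpha},\qquad\|A_\iota-A^*(r,X_r)\|_2\lesssim2^{-\alpha m}.
\]
The bound on $D^u$ now follows from \eqref{residual}, applied conditionally on the path.
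\end{proof}

Let $\hat u=B^u+4^mD^u$ with probability $4^{-m}$, and $\hat u=B^u$ otherwise. Then $\hat u$ is unbiased for $u(q)$, satisfies $\|\hat u\|_2\lesssim1$, and uses $\lesssim1$ children on average.

\subsubsection*{The Hessian}

Let $n_A(r,\cdot)$ be the centered Gaussian density with covariance $rA$. Its Hessian is $D^2n_A=\beta_An_A$, with the second order weight
\[
\beta_A(r,y)=(rA)^{-1}yy^\top(rA)^{-1}-(rA)^{-1},\qquad|r\beta_A(r,y)|\lesssim1+|y|^2/r .
\]
Under $n_A(r,\cdot)$, each fixed moment of $|y|^2/r$ is $\lesssim1$. Fix $z=(t,x)$ with $t<T$, and put $H_r^A=\int n_A(r,y)H(t+r,x+y)\,dy$. By (S2),
\begin{equation}\label{mollify}
|H^A_r-H(z)|\lesssim r^{\alpha/2}.
\end{equation}
The derivative of $\int n_A(r,y)u(t+r,x+y)\,dy$ with respect to $r$ is $-\int n_A(r,y)R_A(t+r,x+y)\,dy$. Integrating in $r$ and differentiating twice in $x$, we obtain for every $A$ and $0<r'<r_*$
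\begin{equation}\label{duhamel}
\begin{split}
H^A_{r'}={}&\int D^2n_A(r_*,y)\,u(t+r_*,x+y)\,dy\\
&+\int_{r'}^{r_*}\!\!\int D^2n_A(r,y)\,R_A(t+r,x+y)\,dy\,dr .
\end{split}
\end{equation}
The weight is not integrable at $r=0$. We therefore let $r'$ tend to zero and $A$ to $A^*(z)$ simultaneously. Put
\[
r_*=2^{-\alpha m/2},\qquad r_\ell=2^{-4\ell/\alpha},\qquad\gamma=\alpha^3/5 .
\]

\begin{lem}\label{hessian}
One can simulate matrices $B$ and $D_\ell$, $\ell\ge m$, with $H(z)=E[B]+\sum_{\ell\ge m}E[D_\ell]$. The matrix $B$ uses no children and satisfies $\|B\|_2\lesssim2^m$. The matrix $D_\ell$ uses $\lesssim4^\ell$ children on average and satisfies $\|D_\ell\|_2\lesssim2^{-(1+\gamma)\ell}$.
\end{lem}

\begin{proof}
Let $A_\ell=a(\Pi_\ell)$, where $\Pi_\ell$ is a pilot of level $\ell$ at $z$, and an input pilot if $\ell=m$. For $q=(t+r,x+y)$, (S1) and (S2) give
\begin{equation}\label{slope}
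\|A_\ell-A^*(z)\|_2\lesssim2^{-\alpha\ell},\qquad|A^*(q)-A^*(z)|\lesssim(\sqrt r+|y|)^{\alpha^2}.
\end{equation}
By \eqref{mollify}, $\bar H_\ell:=E[H^{A_\ell}_{r_\ell}]$ tends to $H(z)$. It suffices to achieve $E[B+D_m]=\bar H_m$ and $E[D_\ell]=\bar H_\ell-\bar H_{\ell-1}$ for $\ell>m$. Time integrals are always sampled with a density proportional to $1/r$.

\emph{The level $m$.} Let $A=A_m$ and $\lambda=\log(r_*/r_m)\lesssim m$. Draw $y_*\sim n_A(r_*,\cdot)$, then $r\in[r_m,r_*]$ and $y\sim n_A(r,\cdot)$. Write $q_*=(t+r_*,x+y_*)$ and $q=(t+r,x+y)$. Let $\tilde R=F(\Pi)-\frac12\tr(A\Pi)$ for an input pilot $\Pi$ at $q$, or $\tilde R=R_A(q)$ if $t+r\ge T$. With Lemma \ref{pair} at level $m$, put
\begin{align*}
B&=\beta_A(r_*,y_*)B^u(q_*)+\lambda r\beta_A(r,y)\tilde R,\\
D_m&=\beta_A(r_*,y_*)D^u(q_*)+\lambda r\beta_A(r,y)\big(\hat R_A(q)-\tilde R\big).
\end{align*}
By \eqref{duhamel}, $E[B+D_m]=\bar H_m$, and $\|B\|_2\lesssim r_*^{-1}+m\lesssim2^m$. Expanding $F$ at $H(q)$ shows that, given $A$ and $q$, the variable $\tilde R$ also satisfies the bound \eqref{residual} with $\ell=m$. With \eqref{slope} we get
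\[
\|D_m\|_2\lesssim r_*^{-1}2^{-(1+\alpha)m}+m2^{-m}\big(2^{-\alpha m}+r_*^{\alpha^2/2}\big)\lesssim2^{-(1+\gamma)m}.
\]

\emph{The levels $\ell>m$.} Draw $A=A_{\ell-1}$ and $A'=A_\ell$. By \eqref{duhamel}, and since $D^2n_{A'}$ integrates to zero, $H^{A'}_{r_\ell}-H^A_{r_{\ell-1}}=I_1+I_2$ with
\begin{align*}
I_1={}&\int_{r_\ell}^{r_{\ell-1}}\!\!\int D^2n_{A'}(r,y)\big(R_{A'}(t+r,x+y)-R_{A'}(t+r,x)\big)\,dy\,dr,\\
I_2={}&\int(D^2n_{A'}-D^2n_A)(r_*,y)\,u(t+r_*,x+y)\,dy\\
&+\int_{r_{\ell-1}}^{r_*}\!\!\int\Big((D^2n_{A'}-D^2n_A)R_{A'}+\tfrac12\tr((A-A')H)\,D^2n_A\Big)\,dy\,dr .
\end{align*}
In the last line, the kernels are evaluated at $(r,y)$ and the other functions at $(t+r,x+y)$. The difference inside $I_1$ is $\lesssim|y|^\alpha$. Hence $|I_1|\lesssim r_{\ell-1}^{\alpha/2}\lesssim4^{-\ell}$, and then $|I_2|\lesssim4^{-\ell}$ by \eqref{mollify}.

We estimate $I_1$ from a single draw of $r$ and $y\sim n_{A'}(r,\cdot)$, using Lemma \ref{pair} at level $\ell$ at both points. By \eqref{residual} and \eqref{slope}, this estimator has $L^2$-norm
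\[
\lesssim4^{-\ell}+2^{-\ell}\big(2^{-\alpha\ell}+r_{\ell-1}^{\alpha^2/2}\big)\lesssim2^{-(1+\alpha)\ell}.
\]

For $I_2$ we draw $y$ from the mixture $\bar n=(n_A+n_{A'})/2$. We have $|n_{A'}-n_A|\le\bar n\,|\log n_{A'}-\log n_A|$, and the explicit formulas show that
\[
|\log n_{A'}-\log n_A|+r|\beta_{A'}-\beta_A|\lesssim|A-A'|(1+|y|^2/r).
\]
Therefore
\[
|D^2n_{A'}-D^2n_A|\lesssim|A-A'|\,r^{-1}(1+|y|^2/r)^2\,\bar n .
\]
Replace $u$ by $\hat u$, and $(H,R_{A'})$ by the estimators of Lemma \ref{pair} at level $0$. Given $A$ and $A'$, this yields an unbiased estimator of $I_2$ with $L^2$-norm $\lesssim|A-A'|(r_*^{-1}+\ell)$, which uses $\lesssim1$ children on average. The mean of $4^\ell$ conditionally independent copies has $L^2$-norm
\[
\lesssim\|I_2\|_2+2^{-\ell}\|A-A'\|_2\,(r_*^{-1}+\ell)\lesssim2^{-(1+\alpha/2)\ell}.
\]
We let $D_\ell$ be the sum of this mean and the estimator of $I_1$.
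\end{proof}

\subsubsection*{Closing the recursion}

\begin{proof}[Proof of Theorem \ref{boost}]
Define $\Xi(z)$ as the mean of $n_0$ independent copies of $B$ plus an independent correction. The correction equals $D_\ell/\pi_\ell$ with probability $\pi_\ell=2^{-(2+\gamma)\ell}$, $\ell\ge m$, and zero otherwise. By Lemma \ref{hessian}, $\Xi(z)$ is unbiased for $H(z)$. The expected number of children and the second moment of the correction are, respectively,
\[
\lesssim\sum_{\ell\ge m}\pi_\ell4^\ell\lesssim2^{-\gamma m}\qquad\text{and}\qquad\lesssim\sum_{\ell\ge m}\pi_\ell^{-1}4^{-(1+\gamma)\ell}\lesssim2^{-\gamma m}.
\]
Choose $m=\lceil C(\alpha)\log K\rceil$ such that both bounds are at most $1/2$. Then choose $n_0\lesssim4^m$ such that the mean of the copies of $B$ has variance at most $1/2$. Now $\Xi$ has the properties which we required of the subroutine.

We answer each child by a recursive call of $\Xi$. The number of children of a call is bounded by a variable with mean at most $1/2$ which depends only on the random levels and coin flips of that call, and not on the values returned. So the tree of calls is contained in a subcritical Galton--Watson tree. It is finite almost surely and has expected size at most $2$.

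Let $\Xi^{(j)}$ be the version in which the calls of generation $j$ return $H$ exactly. By induction, $\Xi^{(j)}$ is unbiased with mean squared error at most $1$. With common random numbers, $\Xi^{(j)}=\Xi$ for all large $j$, almost surely. Uniform integrability and Fatou's lemma transfer both properties to $\Xi$.

Apart from its children, a call has expected cost $\lesssim n_02^{2m/\alpha}\le K^C$. Hence $\Xi$, and with it $\hat u$, has expected total cost at most $K^C$. The mean of $K^C$ copies of $\hat u$ has variance at most $1$. Finally, the required input accuracy $2^{-m(1+2/\alpha)}$ is at least $K^{-C}$.
\end{proof}

The estimator can also generate its own input, at a price which does not depend on the target accuracy.

\begin{cor}\label{noinput}
Under (S1) and (S2), and without any input, $u(t,x)$ has an unbiased estimator with variance at most $1$ and expected cost at most $\exp(K^{C(\alpha)})$.
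\end{cor}

\begin{proof}
Let $\eta$ be the accuracy required in Theorem \ref{boost}. We have $|\partial_tu|\le2K^3$, and we put $\Delta=\eta/(4K^3)$. Suppose that an input of accuracy $\eta/2$ is available on $[t,T]$, at expected cost $Q\ge1$ per call. For $t=T$, take $g$. Extending it constantly in time gives an input of accuracy $\eta$ on $[(t-\Delta)_+,T]$. Apply the theorem on this interval and average $\lceil4/\eta^2\rceil$ copies. This restores the accuracy $\eta/2$ at expected cost $K^CQ$. After $\lceil T/\Delta\rceil\le K^C$ steps we reach time zero.
\end{proof}

\begin{cor}\label{two}
If $F$ in \eqref{pde} has a H\"older continuous derivative and $s>2$, then $p(F,s)\le2$. The same exponent is achieved for the total expected cost.
\end{cor}

\begin{proof}
We only have to verify (S2), uniformly in $g\in\G_s$. The Evans--Krylov estimate \cite{K87,W92} states the following. Let $\tilde F$ be convex and uniformly elliptic with $\tilde F(0)=0$. Every viscosity solution of $\partial_tw+\tilde F(D^2w)=0$ in a parabolic cylinder of radius $r$ is classical and satisfies
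\[
r^2|D^2w|+r^{2+\alpha}[D^2w]_\alpha\le C\sup|w|
\]
in the cylinder of half the radius. Here $[\,\cdot\,]_\alpha$ is the parabolic H\"older seminorm, and $C$ and $\alpha\in(0,1)$ depend only on $d$ and the ellipticity constants. We may decrease $\alpha$ such that $\alpha\le s-2$ and (S1) holds.

Fix $(t,x)$ with $t<T$. Let $\bar u(t',\cdot)$ be the second order Taylor polynomial of $g$ at $x$ plus $(T-t')F(D^2g(x))$. This is the value \eqref{control} for the polynomial payoff, and so
\[
|u^g-\bar u|(t',x')\le C\big(|x'-x|+\sqrt{T-t'}\big)^{2+\alpha}.
\]
Apply the estimate to $w=u^g-\bar u$ with $r=\sqrt{T-t}$. It gives $|H(t,x)-D^2g(x)|\le Cr^\alpha$, and it bounds $[H]_\alpha$ on the cylinder of radius $r/2$ based at $(t,x)$. The second bound handles pairs of points within such a cylinder. The first, together with the H\"older continuity of $D^2g$, handles all other pairs. Thus Corollary \ref{noinput} applies.
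\end{proof}

\section{Example: penalized uncertain volatility}\label{sec example}

We finally consider $d$ assets whose variances range over $[\lo^2,\up^2]$, subject to a continuous convex penalty $c_1$:
\[
F_d(\Gamma)=\sum_{i=1}^d\ \max_{\lo^2\le v\le\up^2}\big\{\tfrac12v\Gamma_{ii}-c_1(v)\big\}.
\]
For $c_1=0$ this is \eqref{UV}, and Theorem \ref{main} and Proposition \ref{grid} give
\[
\kappa\,\frac ds\ \le\ p(F_d^{UV},s)\ \le\ \frac ds\qquad\text{for all }d\text{ and }s>0 .
\]
For Lipschitz payoffs and a sufficiently wide band, the Monte Carlo rate is therefore already out of reach for three assets.

For a general penalty, a kink of $F_d$ need not lie at the origin. We thus admit payoffs $\frac\lambda2|x|^2+g(x)$ in \eqref{control}, with known $\lambda\in\DR$ and $g\in\G_s$, and write $p_d(\lambda,s)$ for the corresponding exponent.

\begin{thm}\label{dichotomy}
Let $c_1$ be continuous, convex and piecewise polynomial with finitely many pieces.
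\begin{itemize}
\item[(i)] If $c_1$ is strictly convex and $s>2$, then $p_d(\lambda,s)\le2$ for all $d$ and $\lambda$.
\item[(ii)] If $c_1$ is not strictly convex, there are $\lambda$ and $\kappa'>0$ such that $p_d(\lambda,s)\ge\kappa'd/s$ for all $d$ and $s>0$.
\item[(iii)] If $0<s<2$, then $p_d(\lambda,s)\ge\kappa d\,(1/s-1/2)$ for all $d$ and $\lambda$.
\end{itemize}
\end{thm}

\begin{proof}
By It\^o's formula, the quadratic part of the payoff amounts to replacing $c_1(v)$ by $c_1(v)-\lambda v/2$. Adding a constant to $c_1$ shifts the value by a known amount.

(i) On each piece, $c_1'$ is a non-constant increasing polynomial. Hence there are $q\ge1$ and $c_0>0$ such that $c_1'$ increases by at least $c_0|I|^q$ over every interval $I$. The maximizing variance is therefore a $1/q$-H\"older function of $\Gamma_{ii}$, and Corollary \ref{two} applies.

(ii) The penalty is affine on some interval $[v_1,v_2]$ with $v_1<v_2$. Let $\lambda/2$ be its slope there. After subtracting a constant, $c_1(v)-\lambda v/2$ is nonnegative and vanishes on this interval. Apply Theorem \ref{main}, case (a), with the volatilities $\sqrt{v_1}<\sqrt{v_2}$.

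(iii) Apply Theorem \ref{main}, case (b), with $g_0=0$ and $s'=2$.
\end{proof}

For $s>2$, an arbitrarily small quadratic penalty thus lowers the exponent of the uncertain volatility model from order $d$ to at most $2$.

\begin{rem}
We do not determine the best value of $\kappa$ for a given band, and the one from Lemma \ref{code} (i) is small. The borderline smoothness $s=2$ for strictly convex penalties remains open, as does the case of operators whose derivative is continuous but not H\"older continuous. The hard payoffs oscillate on many scales, so the lower bounds do not exclude fast methods for particular contracts. The constant $C(\alpha)$ in Theorem \ref{boost} is large, and we make no claim about the practical efficiency of that estimator.
\end{rem}

\end{document}
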